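# The Minimax Regret of Dynamic Pricing with Zeroth-Order and First-Order Change-Points

Claude

*Autonomous unpublished manuscript*

In each of $T$ periods, a firm posts one of $K$ prices, common to several local markets, and observes only sales. In the model of Chen, Wen and Xie, market sizes move linearly between unknown change-points, by at most $\bar b/T$ per period. Demand jumps at $J_0$ zeroth-order change-points and bends at $J_1$ first-order change-points. Up to logarithmic factors, they prove regret $KJ_1T^{2/3}$ when $J_1\ge1$ and the change-points are well separated, and general bandit algorithms give $K\sqrt{(J_0+J_1+1)T}$. We show that for any fixed number $M\ge2$ of markets, the minimax regret is, up to logarithmic factors,
$$\min\left\{\sqrt{K(J_0+1)T},\ (J_0+1)^{1/3}T^{2/3}\right\}+\min\left\{\sqrt{J_1T},\ \bar b^{1/3}T^{2/3}\right\}.$$
First-order change-points are thus the cheaper kind, and their cost does not depend on the number of prices.

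One policy attains this rate for all $J_0$, $J_1$ and $\bar b$ without knowing them. It needs no separation between change-points, no minimum size of a change and no quantitative lower bound on demand. The result follows from a regret bound that holds for every demand process and charges separately for the movement of willingness-to-pay and of market size.

*Key words:* revenue management, dynamic pricing, non-stationary bandits, change-points, minimax regret, graph spanners

## 1. Introduction

Sales can move because the number of shoppers changes, or because shoppers change what they are willing to pay. A retailer of winter coats sees traffic rise and fall at different times in different regions. When a rival launches a cheaper coat, the retailer instead sees the same shoppers respond differently to its prices. If one price is posted in all regions, both events can change the best price, since a shift in traffic changes the mix of customers.

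Chen, Wen and Xie, henceforth CWX, model such a marketplace with two kinds of change-points. At a zeroth-order change-point demand jumps, and at a first-order change-point only its trend changes. Their CU algorithm detects both kinds and starts learning again after each detection. They measure performance by regret, the revenue lost relative to a firm that knows demand in advance. When $J_1\ge1$, their main theorem (Theorem 2) gives
$$\mathrm{Regret}^{\mathrm{CU}}(T)=O\left(K\Delta_1^{-4/3}J_1T^{2/3}(\log T)^{1/3}\right),$$
where $\Delta_1$ is the smallest change of trend.

A first-order change-point, however, leaves the ratio of the demands at any two prices unchanged in every market. A policy that restarts throws this knowledge away. We ask how much revenue can be saved by keeping it, when the firm is told neither the time nor the type of any change.

### 1.1. Our Contributions

1. We determine the minimax regret of the CWX model jointly in $T$, $K$, $J_0$, $J_1$ and $\bar b$, up to logarithmic factors (Theorems 1 and 2). The table compares guarantees, with $J=J_0+J_1$ and with logarithms and $M$ suppressed.

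| Source | Regret | Requirements |
|---|---|---|
| CWX, $J_1\ge1$ | $K\Delta_1^{-4/3}J_1T^{2/3}$ | separation; known lower bounds on changes and on demand |
| Manegueu et al. (2021) | $K\sqrt{(J+1)T}$ | $J$ known; bounded coefficients |
| Suk and Kpotufe (2022), Abbasi-Yadkori et al. (2023), Zhang (2026) | $K\sqrt{(J+1)T}$ | none |
| Wei and Luo (2021), Suk and Kpotufe (2022) | $\sqrt{KT}+(K(J_0+\bar b))^{1/3}T^{2/3}$ | none |
| This paper | at most $\sqrt{K(J_0+1)T}+\min\{\sqrt{J_1T},\bar b^{1/3}T^{2/3}\}$ | none |

2. We give one policy, the *Challenge and Layered Comparison (CLC)* algorithm, that attains the rate (§4). Its only inputs are $T$, $M$ and the prices.

3. We prove the guarantee for arbitrary demand processes (Theorem 2 and Corollary 1). Movement of market size is always charged without a factor of $K$.

4. We show that the $T^{2/3}$ lower bound that CWX derive from a single first-order change-point cannot hold, and we locate the gap in its proof (§3).

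The model is in §2 and the lower bound in §3. We describe the policy in §4, analyze it in §5 and conclude in §6. Proofs are in the appendices.

### 1.2. Literature Review

**Pricing with demand learning.** Kleinberg and Leighton (2003) obtain the rate $T^{2/3}$ for posted prices against the best fixed price. Chen and Farias (2013) and den Boer (2015) study a moving market, and Keskin and Zeevi (2017) study changing linear demand. Jiang and Zhao (2026) adapt to both abrupt and gradual change in a generalized linear model. In their bounds the dimension multiplies the amount of change.

**Non-stationary bandits.** Auer et al. (2019) and Wei and Luo (2021) adapt to an unknown amount of change by exploring on random intervals of many lengths. Suk and Kpotufe (2022), Abbasi-Yadkori et al. (2023) and Zhang (2026) obtain regret $\tilde O(\sqrt{K(s+1)T})$ when the best arm switches $s$ times. Since $K$ lines have at most $K$ successive leaders, $s+1\le K(J+1)$, which gives the entry in the table. Nguyen et al. (2025) treat a continuum of arms. Changes that affect all arms together are studied by Hong et al. (2020) and Komiyama et al. (2024). Our model also allows changes confined to one price, and one price's demand may be an arbitrarily small fraction of another's.

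**Techniques.** Our restart rule uses the multiscale schedule of Wei and Luo (2021). Restarting when auxiliary learners outperform the main learner follows Zhang (2026). Layers with separate data are due to Auer (2002). Sampling in inverse proportion to a gap, with an online regression oracle, is as in Foster and Rakhlin (2020). Krishnamurthy et al. (2018) randomize actions to cancel an additive nuisance, and we do so for a multiplicative one. Our count of price comparisons uses the greedy spanners of Althöfer et al. (1993), stacked as in Koutis (2014).

The closest work is CWX, from which we differ in three ways.

1. CU restarts at every change-point. Our policy can pass through on the order of $K$ first-order change-points without restarting.
2. CU needs gaps longer than $T^{5/6}$ next to each first-order change-point. We allow change-points in consecutive periods.
3. CU is tuned with lower bounds on the size of the changes, on market sizes and on purchase probabilities. None of these enters our policy or our bound.

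## 2. Model

There are $T\ge2$ periods, $M$ markets and prices $0<p_1<\dots<p_K=\bar p$. We write $[n]=\{1,\dots,n\}$. In period $t$ the firm posts the price with index $\pi_t$ in all markets and observes the sales $X_t^m(\pi_t)\in\{0,1\}$, $m\in[M]$. The arrays $(X_t^m(k))_{m,k}$ are independent across periods, with means
$$D_t^m(k)=S_t^m\,\theta_t^m(k).\tag{1}$$
Here $S_t^m\in[0,1]$ is the market size, and the purchase probability $\theta_t^m(k)\in[0,1]$ is nonincreasing in $k$. Both are fixed before the season.

**Change-points.** The *change-point model* of CWX is the following special case. There are times $1=\tau_0<\tau_1<\dots<\tau_{J+1}=T+1$ such that, for $\tau_j\le t<\tau_{j+1}$,
$$S_t^m=a_j^m+b_j^mt/T>0,\qquad |b_j^m|\le\bar b,\qquad \theta_t^m=\theta_{\tau_j}^m,\qquad \theta_t^m(1)>0.$$
A change-point $\tau_j$, $j\in[J]$, is *first-order* if
$$(a_j^m+b_j^m\tau_j/T)\,\theta_{\tau_j}^m(k)=(a_{j-1}^m+b_{j-1}^m\tau_j/T)\,\theta_{\tau_{j-1}}^m(k)\quad\text{for all }m,k,\tag{2}$$
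and *zeroth-order* otherwise. Their numbers are $J_1$ and $J_0$.

**Information and regret.** The firm knows $T$, $M$ and the prices, and it may randomize. Let
$$g_t(k)=\frac{p_k}{M\bar p}\sum_mD_t^m(k)\in[0,1],\qquad \mathrm{Regret}^\pi(T)=M\bar p\ \mathsf E\sum_{t=1}^T\Big(\max_kg_t(k)-g_t(\pi_t)\Big).$$

**Measures of change.** For $x>0$ put
$$d(x)=\min\{K,x^{1/3}\},\qquad \gamma(x)=\sqrt{d(x)/x},\qquad \rho(x)=\sqrt{x\,d(x)}=\min\{\sqrt{Kx},x^{2/3}\}.$$
Thus $\rho(x)=x\gamma(x)=d(x)/\gamma(x)$. The function $\gamma$ is decreasing. The function $\rho$ is increasing, concave and subadditive, and $\rho(hx)\ge\sqrt h\,\rho(x)$ for $h\ge1$. The rate in the abstract is
$$\mathcal R=(J_0+1)\,\rho\Big(\frac{T}{J_0+1}\Big)+\min\{\sqrt{J_1T},\ \bar b^{1/3}T^{2/3}\}.$$

For an interval $E$ of periods, let $\omega(E)=\max_{m,k}\max_{t,t'\in E}|\theta_t^m(k)-\theta_{t'}^m(k)|$. Define
$$\mathcal W=\min_{\mathcal E}\sum_{E\in\mathcal E}\big(\rho(|E|)+|E|\,\omega(E)\big),\qquad \mathcal S=\min_{q,\sigma}\Big\{q+\sum_{t=1}^T\max_m(S_t^m-\sigma_t^m)^2\Big\}.$$
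The first minimum is over partitions of $[T]$ into intervals. The second is over maps $\sigma:[T]\to[0,1]^M$ that are affine on each of $q+1$ intervals partitioning $[T]$. Subadditivity gives $\mathcal W\ge\rho(T)\ge\sqrt T$.

Market sizes alone can move the best price.

**Example 1.** Take two markets and prices with $p_1=1$ and $p_K=2$. Let $\theta^1(1)=1$, $\theta^1(k)=1/4$ for $k\ge2$, and $\theta^2\equiv1/2$. Let $S_t^1=1/2+x_t$ and $S_t^2=1/2$. Price $p_1$ earns $3/4+x_t$, price $p_K$ earns $3/4+x_t/2$, and every other price earns less than $p_K$. The best price depends on the sign of $x_t$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. Lower Bounds on Regret

**Theorem 1.** *Let $M=2$, and let $K\ge2$ prices be equally spaced from $1$ to $2$. Let $J_0+J_1<T$ and $\bar b\ge0$. For every policy $\pi$, the change-point model has an instance with at most $J_0$ zeroth-order change-points, at most $J_1$ first-order change-points and slopes bounded by $\bar b$, on which*
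$$\mathrm{Regret}^\pi(T)\ge\mathcal R/C.$$
*All market sizes and purchase probabilities in this instance are at least $1/4$.*

Adding markets of negligible size extends the regret bound to every $M\ge2$. For the first term of $\mathcal R$, we hide a slightly better price in each of $J_0+1$ segments, following Kleinberg and Leighton (2003). For the second, we let $x_t$ in Example 1 trace small tents of random sign, in the manner of Besbes et al. (2014) and Jia et al. (2023).

Part 2 of Theorem 1 in CWX asserts a lower bound of order $K^{1/3}T^{2/3}$, derived from $K$ instances that each have one first-order change-point. For fixed $K$ this is incompatible with Theorem 2 below, and also with the earlier $\sqrt T$ bounds in §1.1. Their proof applies a testing inequality to the prices posted in a set of periods $\mathcal T_l$, but sums the Kullback–Leibler divergence over $\mathcal T_l$ only. Those prices depend on the sales in all earlier periods. Randomization does not explain the conflict, because some realization of the random seed has total regret over the $K$ instances no larger than its mean.

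## 4. Challenge and Layered Comparison (CLC) Algorithm

### 4.1. The CLC Algorithm

The policy has two components. A learner, written Learner$(n)$, is designed to lose about $\rho(n)$ over $n$ periods, even if market sizes change course $d(n)$ times. A system of challenges decides when that learner should be replaced. The parameters are
$$\Lambda=\lceil30\log(MT)\rceil,\qquad H=\lfloor\log_2T\rfloor+2,\qquad \beta=256\Lambda,\qquad \Gamma=C_0M\Lambda^4,$$
where $C_0\ge1$ is the absolute constant fixed in Lemma 4. Note that $H\le\Lambda$.

**CLC Algorithm**

1. Group the periods into $\lfloor T/H\rfloor$ *rounds*, each made of $H$ consecutive periods called *slots* $0,\dots,H-1$. Post $p_1$ in the leftover periods.
2. Group the rounds into consecutive *runs*. The first run has planned length $n=1$.
3. At the start of a run, create a new Learner$(n)$, the *incumbent*. In each round it prices slot $0$ and sees only that slot's sales. Repeat its price in every slot not claimed by Sub-algorithm 1.
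4. If Sub-algorithm 1 raises an alarm, end the run and give the next run planned length $1$. Otherwise end the run after $n$ rounds and give the next run planned length $2n$.

### 4.2. Sub-algorithm 1: Challenges

We do not test whether demand has changed, since many changes do not justify a restart. We test whether new learners earn more than the incumbent too often.

**Sub-algorithm 1.** In a run of planned length $n$, do the following for each $h\in\{1,2,4,\dots,n\}$.

1. Cut the planned run into $n/h$ *windows* of $h$ rounds. Select each independently with probability $\lambda_h=\gamma(n)/\gamma(h)$.
2. In a selected window a new Learner$(h)$, the *challenger*, prices slot $1+\log_2h$ and sees only that slot's sales. Its *lead* is its realized revenue minus that of slot $0$, accumulated from the start of the window and divided by $M\bar p$.
3. Dismiss the challenger if its lead is below $-2\Gamma\rho(h)$ at the end of a round. It *wins* if it is never dismissed and ends the window with a lead of at least $2\Gamma\rho(h)$.
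4. Raise an alarm once the run has at least $3\Lambda\,d(n)/d(h)$ wins in windows of size $h$.

### 4.3. Sub-algorithm 2: Layered Comparison

Suppose the firm posts $p_r$ or $p_k$ by a fair coin. Given a sale in market $m$, the odds that the price was $p_k$ are $\theta_t^m(k):\theta_t^m(r)$, whatever the market size. It is therefore enough to forecast demand at one price and to learn ratios from such comparisons.

Only prices that are currently near-optimal can be compared cheaply, and these change over time. Learning all $K^2$ ratios separately would be too expensive. We instead chain comparisons along short paths and make a new one only when such paths are scarce.

Write $d,\gamma,\rho$ for $d(n),\gamma(n),\rho(n)$, and number the learner's own periods $i=1,\dots,n$. It uses layers $\ell=1,2,\dots$ with precisions $\epsilon_\ell=2^{-\ell}$, and it keeps four kinds of objects.

**Grid.** If $K\le n^{1/3}$, let $P=[K]$. Otherwise cut $(0,\bar p]$ into $\lceil d\rceil$ equal bins, and let $P$ contain the index of the lowest price in each nonempty bin. In both cases $|P|\le\min\{2d,n\}$.

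**Counts.** For $k\in P$, $z_k^m$ is the number of sales so far in market $m$ at price $p_k$ in *survey* periods.

**Forecasts.** Let $\mathcal F$ be the set of functions $F(i,k)=\sigma_iv_k$ on $[n]\times P$ of the following form. The sequence $\sigma$ has at most $d+2$ affine pieces. Its values at the ends of each piece, and all the $v_k$, lie in $\{0,1/n,\dots,1\}$. Then $|\mathcal F|\le(n+1)^{3(d+2)+2d}$, so $\log|\mathcal F|\le d\Lambda$. Layer $\ell$ forecasts $D_i^m(r)$ by the average of $F(i,r)$ with weights proportional to $e^{-L_F/2}$. Here $L_F$ is the total squared error of $F$ on the sales of market $m$ in that layer's past *training* periods.

**Graphs.** Each layer keeps, for each market, a multigraph on $P$ that is initially empty. Each edge is labeled by one of its endpoints.

We now define the ratio estimates, dropping the index $m$. Call $k$ *visible* if $z_k\ge512\Lambda$. For $r<k$ with $k$ visible, let
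$$U=\{j\in P:\ z_k/8\le z_j\le8z_r\}.$$
Take a largest family of edge-disjoint paths from $r$ to $k$, each with at most $\Lambda$ edges and with all vertices in $U$. Choose it by a fixed rule that ignores labels, and let $N(r,k)$ be its size. An edge traversed from $j$ to $j'$ has score
$$Y=(z_j+z_{j'})\left(\frac{\mathbf 1\{\text{label}=j'\}}{z_{j'}}-\frac{\mathbf 1\{\text{label}=j\}}{z_j}\right).$$
Let $\hat w(r,k)$ be the projection onto $[0,1]$ of
$$\frac{z_k}{z_r}\Big(1+\frac1{N(r,k)}\sum_{\text{edges of the paths}}Y\Big).\tag{3}$$
This is a one-step correction of the rough estimate $z_k/z_r$. Set $\hat w(r,k)=0$ if $k$ is not visible or $N(r,k)=0$, and set $\hat w(r,r)=1$.

**Sub-algorithm 2: Learner$(n)$.** In period $i$:

1. *(Survey.)* With probability $|P|/(2\rho)\le\gamma$, post a uniformly random price from $P$, update the counts and end the period.
2. Otherwise set $A=P$ and visit layers $\ell=1,2,\dots$ in turn. At layer $\ell$, let $r=\min A$ and compute that layer's forecasts $\hat y^m$ of $D_i^m(r)$.
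   - (a) *(Train.)* With probability $\min\{1,\gamma/\epsilon_\ell\}$, post $p_r$, update this layer's forecasts and end the period.
   - (b) *(Compare.)* Otherwise look for a market $m$ and a price $k\in A\setminus\{r\}$, visible in $m$, with $(\hat y^m)^2>\epsilon_\ell^2\,(1+N^m(r,k))$. If there is one, take the first in a fixed order and post $p_r$ or $p_k$ by a fair coin. If market $m$ has a sale, add to its graph in this layer an edge $\{r,k\}$ labeled by the posted price. Record nothing else and end the period.
   - (c) *(Prune.)* Otherwise compute $\hat g(k)=\frac{p_k}{M\bar p}\sum_m\hat y^m\hat w^m(r,k)$ for $k\in A$. Pass the set $\{k\in A:\hat g(k)\ge\max_A\hat g-8\beta\epsilon_\ell\}$ to the next layer.

A period ends no later than the first layer with $\epsilon_\ell\le\gamma$. Hence at most $\min\{n,\Lambda\}$ layers are used, and steps (b) and (c) occur only when $\epsilon_\ell>\gamma$.

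## 5. Performance of the CLC Algorithm

### 5.1. Main Result

**Theorem 2.**

1. *For every demand process and every factorization (1) of it,*
$$\mathrm{Regret}^{\mathrm{CLC}}(T)\le CM^2\bar p\,\log^7(MT)\,\big(\mathcal W+\sqrt{\mathcal ST}\big).$$
2. *In the change-point model,*
$$\mathrm{Regret}^{\mathrm{CLC}}(T)\le CM^2\bar p\,\log^7(MT)\Big(\min\big\{\sqrt{K(J_0+1)T},(J_0+1)^{1/3}T^{2/3}\big\}+\min\big\{\sqrt{J_1T},\bar b^{1/3}T^{2/3}\big\}\Big).$$

Part 2 matches Theorem 1. We note three consequences, ignoring logarithms.

1. Up to $K(J_0+1)$ first-order change-points are absorbed in the bound $\sqrt{K(J_0+1)T}$.
2. The gain over earlier bounds is polynomial. If $J_0=0$, $\bar b=1$ and $K=J_1=T^{1/4}$, the best earlier bound in §1.1 is $T^{3/4}$, and ours is $T^{5/8}$.
3. If $J_0$ and $\bar b$ are bounded, regret is at most $T^{2/3}$ for any number of prices and of first-order change-points. The earlier bounds, applied to the best subgrid of prices, give $T^{3/4}$.

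Part 1 also covers drift. Let $V_S=\sum_{t\ge2}\max_m|S_t^m-S_{t-1}^m|$ and $V_\theta=\sum_{t\ge2}\max_{m,k}|\theta_t^m(k)-\theta_{t-1}^m(k)|$.

**Corollary 1.** *The regret of CLC is at most $CM^2\bar p\log^7(MT)$ times*
$$\min\big\{\sqrt{KT}+(KV_\theta)^{1/3}T^{2/3},\ T^{2/3}+V_\theta^{1/4}T^{3/4}\big\}+V_S^{1/3}T^{2/3}.$$

### 5.2. Performance Analysis

The proof has four steps.

**Step 1: Bound the regret of one learner.** Let $n\le T$, and run Learner$(n)$ for a fixed number $n'\le n$ of periods. Assume the following condition on these periods.

> **(R)** For each $m$ there are a nonincreasing $v^m\in[0,1]^K$ and a sequence $\sigma^m$ in $[0,1]$ with at most $d+1$ affine pieces, such that $|\theta_i^m(k)-v_k^m|\le\gamma$ for all $i,k$ and $\sum_i(S_i^m-\sigma_i^m)^2\le d$.

Let $f_{i\ell}^m=|\hat y^m-D_i^m(r)|$ if period $i$ reaches layer $\ell$, and $f_{i\ell}^m=0$ otherwise. Let $B_i^m=\frac1{2\rho}\sum_{i'<i}S_{i'}^m$. Under (R), Lemmas 1–4 hold together with probability at least $1-9MT^3e^{-\Lambda}$.

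**Lemma 1.** *If $\epsilon_\ell>\gamma$, then $\sum_i(f_{i\ell}^m)^2\le C\Lambda\rho\,\epsilon_\ell$ for every $m$.*

**Lemma 2.** *Whenever layer $\ell$ prunes in period $i$, for all $m$ and $k\in A$,*
$$|\hat y^m\hat w^m(r,k)-D_i^m(k)|\le\beta\epsilon_\ell+2f_{i\ell}^m+3\gamma+C\Lambda^2\frac{S_i^m}{1+B_i^m}.$$

**Lemma 3.** *If layer $\ell$ makes $n_\ell$ comparisons, then $\sum_\ell\epsilon_\ell n_\ell\le CM\Lambda^3\rho$.*

Lemma 3 is where the number of pairs of prices is replaced by the number of prices. The three lemmas give the learner's guarantee.

**Lemma 4.** *For a large enough absolute constant $C_0$, $\ \sum_i(\max_kg_i(k)-g_i(\pi_i))\le\Gamma\rho(n)/2$.*

**Step 2: Bound how often (R) can fail.** From now on $i$ indexes rounds, and $t_i$ is the first period of round $i$. Fix minimizers $\mathcal E$ and $(q,\sigma)$ in the definitions of $\mathcal W$ and $\mathcal S$. With $t$ ranging over round $i$, let
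$$c_i=\mathbf 1\{\text{a piece of }\sigma\text{ starts in }(t_i,t_i+H]\}+\max_{t,m}(S_t^m-\sigma_{t_i}^m)^2,\qquad \eta_i=\max_{t,k}|g_t(k)-g_{t_i}(k)|.$$
An interval $I$ of rounds is *$n$-regular* if $\sum_{i\in I}c_i\le d(n)$ and $\omega(I)\le\gamma(n)$, where $\omega$ is taken over all periods of $I$. Put $\Psi=(\mathcal W+\sqrt{\mathcal ST})/\sqrt H$.

**Lemma 5.**

1. *If $I$ is $n$-regular and has at most $n$ rounds, then each slot satisfies (R) on $I$, and $\sum_{i\in I}\eta_i\le3\rho(n)$.*
2. *If $I_1,I_2,\dots$ are disjoint, $I_j$ has at least $n_j$ rounds and $I_j$ is not $n_j$-regular, then $\sum_j\rho(n_j)\le C\Psi$.*
3. *$\sum_i\eta_i\le C\Psi$.*

**Step 3: Analyze the challenges.** Let $u_i=\max_kg_{t_i}(k)-g_{t_i}(k_i)$, where $k_i$ is the incumbent's choice in round $i$. Define $u_i^I$ by the same formula with the choice of the challenger of window $I$. A window $I$ of size $h$ is *heavy* if the sum of $u_i$ over its rounds, up to the end of its run, is at least $4\Gamma\rho(h)$.

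**Lemma 6.** *With probability at least $1-1/T$, the following hold for every run and every window size $h$, where $n$ is the run's planned length.*

1. *If the run ends in an alarm, its rounds are not $n$-regular.*
2. *At most $10\Lambda\rho(n)/\rho(h)$ completed windows of size $h$ are both heavy and $h$-regular.*
3. *The sum of $u_i^I-u_i$, over the rounds in which a challenger of size $h$ posts a price, is at most $12\Lambda\Gamma\rho(n)+\sum_{i\in\mathrm{run}}\eta_i$.*

**Step 4: Sum over runs.** Part 1 of Lemma 6 and Lemma 5 give $\sum_{\rm runs}\rho(n)\le C\Psi$. The incumbents' regret is then charged to heavy windows, and Part 3 bounds the added cost of the challengers. Appendix B has the details.

## 6. Concluding Remarks

The two kinds of change-points have different costs. A zeroth-order change can force the firm to relearn every price. A first-order change only requires it to keep track of market sizes, which it can do from sales at near-optimal prices. One policy obtains the optimal rate for every mixture of the two.

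The result has limits. We have not optimized the dependence on $M$ or the logarithmic factor. When $J_1=0$ and the conditions of CWX hold, their bound has the smaller logarithmic factor. Our policy is randomized and is not computationally efficient, because it averages over the exponentially large class $\mathcal F$ and packs paths exactly. We do not know whether a polynomial-time policy attains the same rate.

## References

Abbasi-Yadkori Y, György A, Lazić N (2023) A new look at dynamic regret for non-stationary stochastic bandits. *Journal of Machine Learning Research* 24.

Althöfer I, Das G, Dobkin D, Joseph D, Soares J (1993) On sparse spanners of weighted graphs. *Discrete & Computational Geometry* 9:81–100.

Auer P (2002) Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* 3:397–422.

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

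Besbes O, Gur Y, Zeevi A (2014) Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

Chen Y, Farias VF (2013) Simple policies for dynamic pricing with imperfect forecasts. *Operations Research* 61(3):612–624.

Chen Y, Wen Z, Xie Y. Dynamic pricing in an evolving and unknown marketplace. Working paper.

den Boer AV (2015) Tracking the market: Dynamic pricing and learning in a changing environment. *European Journal of Operational Research* 247(3):914–927.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Hong J, et al. (2020) Non-stationary latent bandits. arXiv:2012.00386.

Jia S, Xie Q, Kallus N, Frazier PI (2023) Smooth non-stationary bandits. arXiv:2301.12366.

Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

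Keskin NB, Zeevi A (2017) Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research* 42(2):277–307.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Komiyama J, Fouché E, Honda J (2024) Finite-time analysis of globally nonstationary multi-armed bandits. *Journal of Machine Learning Research* 25.

Koutis I (2014) Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*.

Krishnamurthy A, Wu ZS, Syrgkanis V (2018) Semiparametric contextual bandits. *ICML*.

Manegueu AG, Carpentier A, Yu Y (2021) Generalized non-stationary bandits. arXiv:2102.00725.

Nguyen N, Gaucher S, Vernade C (2025) Non-stationary Lipschitz bandits. arXiv:2505.18871.

Suk J, Kpotufe S (2022) Tracking most significant arm switches in bandits. *COLT*.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

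Zhang M (2026) Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

## Appendix A: Proofs for §3

**Proof of Theorem 1.** It suffices to treat the two terms of $\mathcal R$ separately. The two markets are independent in both constructions. We use Pinsker's inequality and the bound $\mathrm{KL}(a,b)\le(a-b)^2/(b(1-b))$ for Bernoulli laws.

*First term.* Let $n=\lfloor T/(J_0+1)\rfloor$, $K'=\min\{K,\lfloor2n^{1/3}\rfloor\}\ge2$ and $\epsilon=\sqrt{K'/n}/64$. Since $K'^3\le8n$, we have $\epsilon\le1/(16K')$.

Mark $K'$ indices, starting from $K$ and descending in steps of $\lfloor(K-1)/(K'-1)\rfloor$. Marked prices differ by at least $1/(2K')$, so their values of $1/(2p)$ differ by at least $1/(16K')$. Let $k^+$ be the smallest marked index that is at least $k$.

Set all market sizes to $1$. In each of $J_0+1$ segments of $n$ periods, draw a marked index $j$ uniformly and independently, and put
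$$\theta^1(k)=\frac1{2p_{k^+}}+\epsilon\mathbf 1\{k^+=j\},\qquad \theta^2(k)=\frac1{2p_{k^+}}.$$
Both are nonincreasing. Leftover periods keep the last segment's demand. Price $p_j$ earns at least $1+\epsilon$, and a price with $k^+\ne j$ earns at most $1$.

Condition on the history before a segment. Let $N_j$ count its periods with $\pi_t^+=j$. Let $\mathsf E_j$ denote expectation when $j$ is drawn, and $\mathsf E_0$ expectation when the $\epsilon$ term is removed. The divergence of the latter law from the former is at most $6\epsilon^2\mathsf E_0N_j$. Hence $\mathsf E_jN_j\le\mathsf E_0N_j+n\sqrt{3\epsilon^2\mathsf E_0N_j}$.

By Jensen's inequality, the average of this bound over $j$ is at most $n/K'+n\sqrt3/64\le3n/4$. Each segment therefore costs at least $\epsilon n/4\ge\rho(n)/256$ on average. Since $n\ge T/(2(J_0+1))$, the first term follows.

*Second term.* This term equals $\sqrt{QT}$, where $Q=\min\{J_1,(\bar b^2T)^{1/3}\}$. If $Q<2$, it is at most $\sqrt2$ times the first term. Otherwise let $N=\lfloor Q/2\rfloor$, $n=\lfloor T/(2N)\rfloor\ge T/(4N)$ and $\epsilon=1/(8\sqrt n)$.

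Use Example 1 with $N$ blocks of $2n$ periods. At position $j=0,\dots,2n-1$ of a block, put $x_t=\xi\epsilon(1-|j-n|/n)$, where the block's sign $\xi$ is uniform and independent. After the last block put $x_t=0$. There are at most $2N\le J_1$ change-points, all first-order. The slopes are at most $\epsilon T/n\le N^{3/2}/\sqrt T\le\bar b$.

Condition on the history before a block. At price $p_1$, the divergence between the two signs is at most $4\epsilon^2/(1/4-\epsilon^2)\le18\epsilon^2$ per period. At other prices the sale in market 1 is a random thinning of this observation, so the divergence is no larger. The total variation distance over the block is thus at most $\sqrt{18n\epsilon^2}<3/4$.

In each period, then, the policy decides wrongly whether to post $p_1$ with probability at least $1/8$. A wrong decision costs at least $|x_t|/2$. The values $|x_t|$ sum to $\epsilon n$ over a block, so the average regret is at least $N\epsilon n/16\ge\sqrt{QT}/512$. **Q.E.D.**

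## Appendix B: Proofs for §5

In the proofs of Lemmas 1–3 we fix a layer and a market and drop their indices. Lemmas 7 and 8 are in Appendix C.

**Proof of Lemma 1.** Round $v$ and the end values of the pieces of $\sigma$ to multiples of $1/n$, and add one piece after period $n'$ if needed. This gives $F^*\in\mathcal F$ with $|F^*(i,k)-D_i(k)|\le2/n+|S_i-\sigma_i|+\gamma$. Therefore
$$\sum_i\max_{k\in P}(F^*(i,k)-D_i(k))^2\le3(4/n+d+n\gamma^2)\le18d.$$
By Lemma 8, the sum of $f_i^2$ over training periods is at most $Cd\Lambda$. The value $f_i$ is determined before the training coin is tossed, and that coin has probability $\gamma/\epsilon$. Lemma 7, applied to $f_i^2\mathbf 1\{\text{training}\}$, gives $(\gamma/\epsilon)\sum_if_i^2\le Cd\Lambda$. Finally $d/\gamma=\rho$. Over all layers and markets, the failure probability is at most $2MTe^{-\Lambda}$. **Q.E.D.**

**Proof of Lemma 2.** *Survey counts.* At the start of period $i$, the count $z_j$ is a sum of independent Bernoulli variables. Its mean $\mu$ satisfies $|\mu-B_iv_j|\le\gamma B_i\le1/2$. By Bernstein's inequality, $|z_j-\mu|\le\sqrt{2\Lambda\mu}+\Lambda$ for all periods, prices and markets, except with probability $2MT^2e^{-\Lambda}$. Since $\sqrt{2\Lambda\mu}\le\sqrt{2\Lambda z_j}+\Lambda+|z_j-\mu|/2$, it follows that
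$$|z_j-B_iv_j|\le3\sqrt{\Lambda z_j}+5\Lambda.\tag{4}$$
Put $x_j=B_iv_j/z_j$. If $z_j\ge64\Lambda$, then (4) gives $|x_j-1|\le4\sqrt{\Lambda/z_j}\le1/2$. If $z_j<64\Lambda$, it gives $B_iv_j\le93\Lambda$.

Let $r<k$ with $k$ visible. We claim that
$$\{j\in P:\ v_k/2\le v_j\le2v_r\}\subseteq U.\tag{5}$$
The set on the left contains $r$ and $k$. Any $j$ in it has $B_iv_j\ge z_k/4\ge128\Lambda$. Hence $z_j\ge64\Lambda$ and $x_j\in[1/2,3/2]$. This gives $z_k/6\le z_j\le6z_r$, which proves (5).

*Independence.* Each period performs one experiment, chosen before that period's customers are seen. The law of the learner's state is therefore unchanged if we draw in advance, independently, all its survey and training coins and an outcome for every possible experiment in every period and layer.

From a comparison of $\{j,j'\}$ in period $i'$, the learner records only a sale indicator and, if there is a sale, a label. We may draw these two independently. The indicator has mean $(D_{i'}(j)+D_{i'}(j'))/2$, and the label has odds $\theta_{i'}(j):\theta_{i'}(j')$.

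Condition on everything except the labels of layer $\ell$. These labels influence only the sets passed to deeper layers. Deeper layers never affect the survey or layers $1,\dots,\ell$. The counts, the sets received by layer $\ell$, its forecasts, its unlabeled graphs and its chosen paths are thus all fixed. The labels on those paths remain independent, with the stated odds.

*Noise.* Suppose $N=N(r,k)\ge1$. The definition of $U$ gives $(z_k/z_r)|Y|\le128$, and the paths have at most $N\Lambda$ edges. By Hoeffding's inequality, (3) differs from its conditional mean by at most $128\Lambda\sqrt{2/N}\le\beta/\sqrt{1+N}$. Over all periods, layers, markets and $k$, this fails with probability at most $2MT^3e^{-\Lambda}$.

*Bias.* Let $\alpha=\sqrt{128\Lambda/z_k}\le1/2$, so that $|x_j-1|\le\alpha$ on $U$. Consider an edge from $j$ to $j'$ created in period $i'$. At both endpoints define $x'_j=B_i\theta_{i'}(j)/z_j$. Then $|x_j'-x_j|\le\gamma B_i/z_j\le\alpha^2$, and so $|x_j'-1|\le3\alpha/2\le3/4$. Direct calculation gives
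$$\mathsf EY=\frac{x'_{j'}-x'_j}{\bar x},\qquad \bar x=\frac{z_jx'_j+z_{j'}x'_{j'}}{z_j+z_{j'}}.$$
It follows that
$$|\mathsf EY-(x_{j'}-x_j)|\le3\alpha\cdot\frac{3\alpha/2}{1/4}+2\alpha^2=20\alpha^2.$$
Along each path, the differences $x_{j'}-x_j$ sum to $x_k-x_r$.

The target ratio is $w=v_k/v_r=(z_k/z_r)(x_k/x_r)\in[0,1]$, and $|x_k/x_r-(1+x_k-x_r)|\le4\alpha^2$. The conditional mean of (3) is therefore within
$$\frac{z_k}{z_r}(20\Lambda+4)\alpha^2\le\frac{C\Lambda^2}{z_r}\le\frac{C\Lambda^2}{B_iv_r}$$
of $w$. With $b=\min\{1,C\Lambda^2/(B_iv_r)\}$ we obtain $|\hat w-w|\le\beta/\sqrt{1+N}+b$. This also holds when $N=0$, since $\beta\ge1$.

*Conclusion.* The layer prunes only if $\hat y\le\epsilon\sqrt{1+N}$. Also $|\hat y-S_iv_r|\le f_i+\gamma$. Hence
$$|\hat y\hat w-D_i(k)|\le\hat y|\hat w-w|+w|\hat y-S_iv_r|+\gamma\le\beta\epsilon+S_iv_rb+2f_i+3\gamma,$$
and $S_iv_rb\le C\Lambda^2S_i/(1+B_i)$.

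If $k\ne r$ is not visible, the estimate is $0$ and (4) gives $B_iv_k\le C\Lambda$. Then $D_i(k)\le\gamma+C\Lambda S_i/(1+B_i)$. If $k=r$, the error is $f_i$. **Q.E.D.**

**Proof of Lemma 3.** We first show that a multigraph on $P$ with no cycle of length at most $\Lambda+1$ has fewer than $2|P|$ edges. Parallel edges count as a cycle of length two. With $2|P|$ or more edges, repeatedly deleting vertices of degree at most two would leave a nonempty graph of minimum degree at least three. Breadth-first search in that graph finds a cycle of length at most $2\lceil\log_2|P|\rceil\le\Lambda+1$, a contradiction.

For an edge $e=\{r,k\}$ with $r<k$, let $N_e$ be the value of $N(r,k)$ just before $e$ was added. Since $k$ was visible and $B_i\le n$, we have $v_r\ge v_k\ge1/n$. Define the *type* of $e$ as $(\lfloor\log_2v_r\rfloor,\lfloor\log_2v_k\rfloor)$. There are at most $\Lambda^2$ types. By (5), when $e$ is added, every earlier edge of its type has both endpoints in the current set $U$.

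Fix a type and an integer $s\ge1$. Distribute the edges of this type with $N_e<s$, in order of creation, among $s$ initially empty graphs. Put each edge into a graph that has no path of at most $\Lambda$ edges between its endpoints. Such a graph exists, since otherwise $N_e\ge s$. None of the $s$ graphs acquires a cycle of length at most $\Lambda+1$, so each has at most $4d$ edges.

Over all types, at most $4d\Lambda^2s$ edges thus have $N_e<s$. Summing over the at most $\Lambda$ dyadic ranges of $1+N_e$ gives
$$\sum_e\frac1{1+N_e}\le8d\Lambda^3.$$

A comparison creates an edge with probability at least $D_i(r)/2$. By Lemma 7, the sum of $D_i(r)/(1+N)$ over the comparisons for this layer and market is at most $Cd\Lambda^3$. Over all layers and markets this fails with probability at most $MTe^{-\Lambda}$. Each of these comparisons satisfies
$$\epsilon^2<\frac{\hat y^2}{1+N}\le\frac{2D_i(r)}{1+N}+2f_i^2.$$
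Summing, and using Lemma 1, gives $\epsilon_\ell n_\ell\le CM(d\Lambda^3/\epsilon_\ell+\Lambda\rho)$. There are at most $\Lambda$ layers with $\epsilon_\ell>\gamma$, and over them $\sum_\ell d/\epsilon_\ell\le2d/\gamma=2\rho$. **Q.E.D.**

**Proof of Lemma 4.** Demand is nonincreasing in price, so restricting to $P$ loses at most $\gamma$ per period. (If $P\neq[K]$, then $\gamma=1/d$.) By Lemma 7, except with probability $2Te^{-\Lambda}$, there are at most $2\rho+\Lambda$ survey periods and at most $2\rho/\epsilon_\ell+\Lambda$ training periods in each layer $\ell$.

When layer $\ell$ prunes in period $i$, let
$$\zeta_{i\ell}=\frac1M\sum_m\Big(\frac{(f_{i\ell}^m)^2}{\epsilon_\ell}+3\gamma+C\Lambda^2\frac{S_i^m}{1+B_i^m}\Big),$$
and otherwise let $\zeta_{i\ell}=0$. Lemma 2 and $2f\le\epsilon+f^2/\epsilon$ give $|\hat g(k)-g_i(k)|\le2\beta\epsilon_\ell+\zeta_{i\ell}$ on $A$. Every surviving price is therefore within $12\beta\epsilon_\ell+2\zeta_{i\ell}$ of $\max_Ag_i$.

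If $\zeta_{i\ell}\le2\beta\epsilon_\ell$, the best price in $A$ survives. Otherwise the maximizer of $\hat g$, which survives, is within $4\zeta_{i\ell}$ of the best. In both cases pruning lowers $\max_Ag_i$ by at most $4\zeta_{i\ell}$. Every price in the set received by layer $\ell$ is thus within
$$24\beta\epsilon_\ell+4\sum_{\ell'<\ell}\zeta_{i\ell'}$$
of $\max_Pg_i$. For $\ell=1$ this is trivial.

The increments $S_i^m/(2\rho)$ of $B_i^m$ are at most $1$, so $\sum_iS_i^m/(1+B_i^m)\le4\rho\log(1+n)$. With Lemma 1, this gives $\sum_{i,\ell}\zeta_{i\ell}\le C\Lambda^4\rho$. By Lemma 3, the total loss is at most
$$3\rho+\Lambda+24\beta\big(\Lambda(2\rho+\Lambda)+CM\Lambda^3\rho\big)+C\Lambda^4\rho\le CM\Lambda^4\rho.$$
Take $C_0$ to be twice the last constant. The failure probabilities in Lemmas 1–4 sum to at most $9MT^3e^{-\Lambda}$. **Q.E.D.**

**Proof of Lemma 5.** For any round, $\eta_i\le2\sqrt{c_i}+\omega(\text{round }i)$.

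*Part 1.* Take $v^m$ to be $\theta^m$ in the first period of $I$, and use the sequence $(\sigma_{t_i}^m)_{i\in I}$. Regularity gives (R). By Cauchy–Schwarz, $\sum_I\eta_i\le2\sqrt{n\,d(n)}+n\gamma(n)=3\rho(n)$.

*Part 2.* At most $q$ rounds have a nonzero indicator in $c_i$, and each of them has $c_i\le2$. Any other round lies in one piece of $\sigma$ and has
$$c_i\le2\max_{t,m}(S_t^m-\sigma_t^m)^2+2\max_{t,m}|\sigma_t^m-\sigma_{t_i}^m|.$$
Over the rounds in one piece, the last maximum sums to at most $1$, because the steepest coordinate of $\sigma$ stays in $[0,1]$. Hence $\sum_ic_i\le4\mathcal S+2$.

Let $|I_j|$ be the number of rounds in $I_j$, and split the intervals into three groups.

- Suppose $I_j$ is not contained in one member of $\mathcal E$. Then $\sqrt H\rho(n_j)\le\rho(H|I_j|)$, which is at most the sum of $\rho(|E|)$ over the members $E$ that meet $I_j$. Each $E$ meets at most two such intervals. This group contributes at most $2\mathcal W/\sqrt H$.
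- Suppose $I_j$ lies in some $E$ and $\omega(I_j)>\gamma(n_j)$. Then $\rho(n_j)\le|I_j|\,\omega(E)$. This group contributes at most $\mathcal W/H$.
- Otherwise $\sum_{I_j}c_i>d(n_j)$, so $\rho(n_j)\le(|I_j|\sum_{I_j}c_i)^{1/2}$. By Cauchy–Schwarz this group contributes at most $\sqrt{(4\mathcal S+2)T/H}$.

Since $\mathcal W\ge\sqrt T$, the total is at most $C\Psi$.

*Part 3.* The argument for the first group, with $\rho(1)=1$, shows that at most $2\Psi$ rounds meet more than one member of $\mathcal E$. Each has $\eta_i\le1$. The other rounds contribute at most $2\sqrt{(4\mathcal S+2)T/H}+\mathcal W/H$. **Q.E.D.**

**Proof of Lemma 6.** For each possible starting round and planned length $n\le T$, define a virtual run with its own independent coins. It ignores alarms and stops after $n$ rounds or at the horizon. Every window has a virtual challenger, selected or not, which continues even after dismissal. Each learner reads the potential sales $X_t^m(k)$ in its own slot at its own prices.

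An actual run is obtained from a virtual one by truncation, with unselected and dismissed challengers left out. Call a window *winning* if its virtual challenger meets the conditions for a win. The winning windows are independent of the selection coins. Consider the following events in all virtual runs.

(i) We have $\sum(u_i+\eta_i)\le\Gamma\rho(n)$ over the longest $n$-regular initial part of the run. We also have $\sum_I(u_i^I+\eta_i)\le\Gamma\rho(h)$ for every $h$-regular window $I$ of size $h$. Both follow from Lemma 4 and Lemma 5, Part 1, because $u_i^I$ exceeds the challenger's loss in its own slot by at most $2\eta_i$, and $\Gamma\ge18$.

(ii) On every initial part of every window of size $h$,
$$\Big|\text{lead}-\sum(u_i-u_i^I)\Big|\le\Gamma\rho(h)+\sum\eta_i.$$
The increments of the lead lie in $[-1,1]$. Given the past and the two prices, their means are within $\eta_i$ of $u_i-u_i^I$. The Azuma–Hoeffding inequality bounds the remaining deviation by $\sqrt{2\Lambda h}\le\Gamma\rho(h)$.

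(iii) For every $h$, and every $s$ up to the number of winning windows of size $h$, the number selected among the first $s$ of them lies between $\lambda_hs/2-\Lambda$ and $2\lambda_hs+\Lambda$. At most $2\lambda_hn/h+\Lambda$ windows of size $h$ are selected in all. These follow from Lemma 7.

There are at most $T^2$ virtual runs, each with at most $2T$ learners. By a union bound, (i)–(iii) all hold except with probability $30MT^6e^{-\Lambda}\le1/T$. We use the identities
$$\lambda_h\frac{\rho(n)}{\rho(h)}=\frac{d(n)}{d(h)}\ge1,\qquad \lambda_h\frac nh=\frac{\rho(n)}{\rho(h)}\ge1.$$

*Part 1.* By (ii), a winning window has $\sum_I(u_i+\eta_i)\ge\Gamma\rho(h)$. If the rounds of the run are $n$-regular, then by (i) they contain at most $\rho(n)/\rho(h)$ winning windows of size $h$. By (iii), there are at most $2d(n)/d(h)+\Lambda$ wins, which is below the alarm threshold.

*Part 2.* In an $h$-regular window, (i) and (ii) show that the lead on any initial part is at least $\sum u_i-2\Gamma\rho(h)$. The challenger is therefore never dismissed, and a completed heavy window is winning.

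Suppose the run completes $s$ winning windows of size $h$. It has at most $3\Lambda d(n)/d(h)+1$ wins of that size. Then (iii) gives $\lambda_hs\le10\Lambda d(n)/d(h)$, that is, $s\le10\Lambda\rho(n)/\rho(h)$.

*Part 3.* After the last round in which a challenger posts, its lead is at least $-2\Gamma\rho(h)-1$. By (ii), its sum of $u_i^I-u_i$ is at most $4\Gamma\rho(h)+\sum\eta_i$. By (iii), at most $3\Lambda\rho(n)/\rho(h)$ windows of size $h$ are selected, and they are disjoint. **Q.E.D.**

**Proof of Theorem 2.** *Part 1.* Work on the event of Lemma 6. Its complement adds at most $M\bar p$ to the regret.

Group the runs into epochs, each ending at an alarm or at the horizon. An epoch has planned lengths $1,2,\dots,n^*$ and at least $n^*$ rounds. Its values of $\rho(n)$ sum to at most $4\rho(n^*)$. An epoch that ends in an alarm is not $n^*$-regular, by Lemma 6, Part 1. The last epoch has $\rho(n^*)\le\rho(T/H)\le\Psi$. Lemma 5, Part 2, now gives
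$$\sum_{\rm runs}\rho(n)\le C\Psi.\tag{6}$$

The windows of a run form a binary tree whose leaves are not heavy. Starting at the root, split every heavy window that is reached. This partitions the run into windows that are not heavy, each of which is the root or a child of a heavy window. Hence
$$\sum_{i\in\rm run}u_i\le4\Gamma\rho(n)+8\Gamma\sum_{I\text{ heavy}}\rho(|I|).$$

Fix a size $h$, and bound its share of the last sum over all runs.

- Each run has at most one window of size $h$ that is started but not completed. It contributes at most $\rho(n)$.
- Completed $h$-regular windows contribute at most $10\Lambda\rho(n)$ per run, by Lemma 6, Part 2.
- Completed windows that are not $h$-regular are disjoint. They contribute at most $C\Psi$ in total, by Lemma 5, Part 2.

There are fewer than $H$ sizes, so (6) gives $\sum_iu_i\le CH\Lambda\Gamma\Psi$.

A period of round $i$ loses at most $u_i+2\eta_i$ if it uses the incumbent's price, and at most $u_i^I+2\eta_i$ if it uses a challenger's. Including the leftover periods and using Lemma 6, Part 3, the total normalized loss is at most
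$$H+H\sum_iu_i+3H\sum_i\eta_i+12H\Lambda\Gamma\sum_{\rm runs}\rho(n)\le CH^2\Lambda\Gamma\Psi\le CM\Lambda^7\big(\mathcal W+\sqrt{\mathcal ST}\big).$$
Multiplying by $M\bar p$ proves Part 1.

*Part 2.* Apply Part 1 to the factorization with market size $\tilde S_t^m=D_t^m(1)$ and purchase probability $\tilde\theta_t^m(k)=D_t^m(k)/D_t^m(1)$. Dividing (2) by its instance at $k=1$ shows that $\tilde\theta$ changes only at zeroth-order change-points. By concavity,
$$\mathcal W\le(J_0+1)\,\rho\big(T/(J_0+1)\big).$$

The choice $\sigma=\tilde S$ gives $\mathcal S\le J_0+J_1$. Between zeroth-order change-points, $\tilde S^m$ moves by at most $\bar b/T$ per period. Cut the horizon at those points and after every $\lceil T/s\rceil$ periods, and let $\sigma$ equal the first value of $\tilde S$ on each piece. This gives $\mathcal S\le J_0+s-1+T\bar b^2/s^2$. With $s=\max\{1,\lceil(\bar b^2T)^{1/3}\rceil\}$, the two bounds yield
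$$\mathcal S\le J_0+\min\{J_1,\ 2(\bar b^2T)^{1/3}\}.$$
Finally $\sqrt{J_0T}\le(J_0+1)\rho(T/(J_0+1))$, because $J_0+1\le T$. Hence $\mathcal W+\sqrt{\mathcal ST}\le2\mathcal R$. **Q.E.D.**

**Proof of Corollary 1.** For any integer $s\ge1$, a sequence of total variation $V$ can be cut into at most $s$ intervals, on each of which it oscillates by at most $V/s$. Hence
$$\mathcal S\le s-1+TV_S^2/s^2,\qquad \mathcal W\le s\rho(T/s)+TV_\theta/s.$$
In the first bound take $s=(V_S^2T)^{1/3}$. In the second take $s=(V_\theta^2T/K)^{1/3}$ or $s=V_\theta^{3/4}T^{1/4}$. Round each up to a positive integer and apply Theorem 2, Part 1. **Q.E.D.**

## Appendix C: Auxiliary Results

**Lemma 7.** *Let $Z_1,\dots,Z_n\in[0,1]$ be adapted, with conditional means $\bar Z_i$. Each of the inequalities*
$$\sum Z_i\le2\sum\bar Z_i+\Lambda,\qquad \sum\bar Z_i\le2\sum Z_i+2\Lambda$$
*fails with probability at most $e^{-\Lambda}$.*

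**Proof.** On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. The exponentials of $\sum(Z_i-2\bar Z_i)$ and $\sum(\bar Z_i/2-Z_i)$ are therefore supermartingales. Apply Markov's inequality. **Q.E.D.**

**Lemma 8.** *Fix a layer, a market and $F^*\in\mathcal F$. In a training period with price $p_r$, put $a_i=\hat y-D_i(r)$ and $b_i=F^*(i,r)-D_i(r)$. With probability at least $1-e^{-\Lambda}$, the sums over training periods satisfy*
$$\sum a_i^2\le3\sum b_i^2+4\log|\mathcal F|+4\Lambda.$$

**Proof.** We use the standard argument for exponential weights (Cesa-Bianchi and Lugosi 2006, Chapter 3). Let $X_i$ be the sale and $\xi_i=X_i-D_i(r)$. The map $y\mapsto e^{-(y-X_i)^2/2}$ is concave on $[0,1]$, so each update multiplies the total weight by at most $e^{-(\hat y-X_i)^2/2}$. Comparing the total weight with the weight of $F^*$ gives
$$\sum(a_i^2-b_i^2)\le2\log|\mathcal F|+2\sum\xi_i(a_i-b_i).$$
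By Hoeffding's lemma and Markov's inequality, except with probability $e^{-\Lambda}$,
$$\sum\xi_i(a_i-b_i)\le\frac18\sum(a_i-b_i)^2+\Lambda\le\frac14\sum(a_i^2+b_i^2)+\Lambda.$$
Combining the two displays proves the claim. **Q.E.D.**
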